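# A SHARP SOLVABILITY THRESHOLD FOR ABSTRACT NAVIER–STOKES EQUILIBRIUM PROBLEMS WITHOUT WEAK CONTINUITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the equilibrium problem associated with the equation $\nu x+B(x,x)=f$, where $B$ is a bounded bilinear map on an infinite-dimensional real Hilbert space and $\langle B(x,y),y\rangle=0$. For $\nu>0$, a solution exists if $\omega(B)\|f\|\le\nu^2$, where $\omega(B)\le\|B\|$ measures the failure of weak continuity. We prove that this bound is optimal in the class considered: for every $\nu_0\in(0,1)$, there are $B$ and $f$ of norm one whose residual is bounded away from zero, uniformly in $x$ and in $\nu\in(0,\nu_0]$. For such data, the Tikhonov regularized problems are unsolvable for all small parameters, provided that the regularizer is bounded above on bounded sets and satisfies a sign condition at infinity. We also show that any compact quadratic term has arbitrarily small perturbations in the same class for which an open dense set of large loads admits no solution. As a by-product, we obtain a quadratic self-map of the Hilbert ball without approximate fixed points.

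**Keywords.** Equilibrium problems; Brézis pseudomonotonicity; Navier–Stokes operators; Tikhonov regularization; Nonexistence.

## 1. Introduction

Let $X$ be an infinite-dimensional real Hilbert space, let $\nu>0$ and $f\in X$, and let $B:X\times X\to X$ be a bounded bilinear map such that

$$\langle B(x,y),y\rangle=0,\quad\text{for all }x,y\in X. \tag{1.1}$$

Write $B[x]:=B(x,x)$. We are concerned with the following equilibrium problem: Find $\bar x\in X$ such that

$$\Phi(\bar x,y):=\langle \nu\bar x+B[\bar x]-f,\,y-\bar x\rangle\ge0,\quad\text{for all }y\in X. \tag{1.2}$$

It is equivalent to $\nu\bar x+B[\bar x]=f$, the abstract form of the stationary Navier–Stokes system with viscosity $\nu$ and load $f$. Its Tikhonov regularization by a bifunction $\Psi:X\times X\to\mathbb R$ consists in finding $x_\varepsilon\in X$ such that

$$(\mathrm{EP})_\varepsilon\qquad \Phi(x_\varepsilon,y)+\varepsilon\Psi(x_\varepsilon,y)\ge0,\quad\text{for all }y\in X. \tag{1.3}$$

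The existence theory for such inequalities goes back to Ky Fan [1] and to Brézis, Nirenberg and Stampacchia [2]. Gwinner [3] carried the pseudomonotonicity of Brézis [4] over to bifunctions, and Steck [5] showed that it is strictly more general than weak upper semicontinuity in the first argument. Chadli [6] used this notion to study the solvability and convergence of Tikhonov regularizations of nonmonotone equilibrium problems. The application given in [6, Example 3.1] is the operator in (1.2), whose pseudomonotonicity comes from the additional assumption that $B[\cdot]$ is weakly continuous.

It is natural to ask how much of this assumption is needed. Identity (1.1) alone gives coercivity and bounded Galerkin solutions. It also gives existence, by a classical contraction argument, when $\|B\|\|f\|<\nu^2$; see [7, Chapter IV, Section 1]. For large loads, the theorems known to us use a compactness or weak closedness condition. This includes the recent surjectivity results of Brito, Lara and Yuan [8] for $I+T$ with $\langle Tx,x\rangle\ge0$. For general nonlinear maps, some such condition is unavoidable. Kakutani [9] found a fixed point free self-map of the Hilbert ball, and there are Lipschitz [10, 11, 12] and even smooth Lipschitz [13] self-maps without approximate fixed points. These results do not decide the question for quadratic maps subject to (1.1).

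In this paper, we find the optimal bound. We introduce a number $\omega(B)\in[0,\|B\|]$, which vanishes exactly when $B[\cdot]$ is weakly sequentially continuous. A short argument extends existence and Tikhonov convergence to the range $\omega(B)\|f\|\le\nu^2$, for Ky Fan hemicontinuous regularizers that are convex in the second argument and satisfy $\Psi(x,0)\le\Psi(x,x)=0$ (Theorem 3.1). Our main result is that $\nu^2$ cannot be replaced by $C\nu^2$ for any $C>1$. This remains so if $\omega(B)$ is replaced by $\|B\|$ and one only asks for points with arbitrarily small residual (Theorem 3.3). In particular, the classical smallness condition is the exact limit of existence in this class.

We also prove that every $B$ with $B[\cdot]$ compact has arbitrarily small perturbations, still satisfying (1.1), for which the solvable loads are nowhere dense outside a ball (Theorem 3.2). In both constructions, $(\mathrm{EP})_\varepsilon$ has no solution for small $\varepsilon$ whenever $\Psi$ is bounded above on bounded sets and $\Psi(x,0)\le0$ for large $\|x\|$ (Theorem 3.4).

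The examples rest on a norm-multiplicative product of the kind introduced by Urbanik and Wright [14], realized on binary trees; see [15] for such algebras. The design of artificial nonlinearities that retain the energy identity is inspired by Tao's work on the evolution problem [16]. The new ingredients are a tail estimate for the skew part of the product, and a way of combining finitely many copies of it so as to reach the optimal constant.

## 2. Preliminaries

We identify $X$ with its dual, write $\to$ and $\rightharpoonup$ for norm and weak convergence, and put $K_R:=\{x\in X:\|x\|\le R\}$. The space of bounded bilinear maps satisfying (1.1) is denoted by $\mathscr B(X)$. It is normed by

$$\|B\|:=\sup\{\|B(x,y)\|:x,y\in K_1\}.$$

Polarization of (1.1) gives $\langle B(x,y),z\rangle=-\langle B(x,z),y\rangle$. Moreover,

$$\|\lambda x+B[x]\|^2=\lambda^2\|x\|^2+\|B[x]\|^2,\quad\text{for all }\lambda\in\mathbb R,\ x\in X. \tag{2.1}$$

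In [6, Example 3.1], the linear part is a bounded, symmetric and coercive operator $A$ on a reflexive space. The inner product $\nu^{-1}\langle Ax,y\rangle$ reduces that setting to ours.

**Definition 2.1.** [3, 6] Let $K\subset X$ be nonempty, closed and convex. A bifunction $\Theta:K\times K\to\mathbb R$ is called

(i) *Ky Fan hemicontinuous* if each function $\Theta(\cdot,y)$ is weakly upper semicontinuous;

(ii) *Brézis pseudomonotone* if $x_n\rightharpoonup x$ in $K$ and $\liminf\Theta(x_n,x)\ge0$ imply $\limsup\Theta(x_n,y)\le\Theta(x,y)$ for every $y\in K$.

We shall use the following special case of [6, Theorem 3.1 and Remark 3.1].

**Theorem 2.1.** *Let $K\subset X$ be nonempty, closed, bounded and convex. Let $\Theta:K\times K\to\mathbb R$ be Brézis pseudomonotone, norm upper semicontinuous in its first argument, convex in its second argument, and zero on the diagonal. Then there is $x\in K$ with $\Theta(x,y)\ge0$ for all $y\in K$.*

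**Definition 2.2.** The *weak continuity defect* of $B\in\mathscr B(X)$ is

$$\omega(B):=\sup\{\|b\|:\ \text{there is }\{u_n\}\subset K_1\text{ with }u_n\rightharpoonup0\text{ and }B[u_n]\rightharpoonup b\}.$$

**Remark 2.1.** Clearly $\omega(B)\le\|B\|$. If $u_n\rightharpoonup0$, then $B(x,u_n)+B(u_n,x)\rightharpoonup0$ for every $x$. Hence $\omega(B)=0$ if and only if $B[\cdot]$ is weakly sequentially continuous.

We now describe the bilinear map on which the examples are built. Let $\Lambda$ be a set of symbols whose cardinality is the Hilbert dimension of $X$, and put

$$T_0:=\emptyset,\qquad T_{n+1}:=\Lambda\sqcup(T_n\times T_n),\qquad T:=\bigcup_{n\ge0}T_n .$$

The sets $T_n$ increase, and $T=\Lambda\sqcup(T\times T)$ is the set of finite binary trees with leaves labelled by $\Lambda$. Since $T$ and $\Lambda$ have the same cardinality, we may identify $X$ with $\ell^2(T)$, with unit vectors $e_t$. Let $P_n$ be the orthogonal projection onto $\ell^2(T_n)$, and let $E_n:=I-P_n$. Then $E_0=I$, and $E_n\to0$ uniformly on compact subsets of $X$.

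**Definition 2.3.** For $x,y\in X$, let $x*y\in X$ vanish on $\Lambda$ and be given on $T\times T$ by

$$(x*y)(s,t):=x(s)y(t).$$

Put $L_xy:=x*y$, let $L_x^*$ be the adjoint of $L_x$, and define

$$D(x,y):=L_xy-L_x^*y .$$

**Remark 2.2.** (a) We have $\|x*y\|=\|x\|\|y\|$. Therefore $D\in\mathscr B(X)$ and $\|D\|\le2$.

(b) A pair $(s,t)$ belongs to $T_{n+1}$ exactly when $s,t\in T_n$. Thus $P_{n+1}(x*x)=P_nx*P_nx$, and

$$\|E_{n+1}(x*x)\|^2=\|x\|^4-\big(\|x\|^2-\|E_nx\|^2\big)^2. \tag{2.2}$$

(c) We have $(L_x^*y)(t)=\sum_s x(s)y(s,t)$. If $t\notin T_n$, then $(s,t)\notin T_n$ for every $s$. The Cauchy–Schwarz inequality therefore gives

$$\|E_nL_x^*y\|\le\|x\|\,\|E_ny\|. \tag{2.3}$$

(d) Fix distinct $\alpha,s_1\in\Lambda$, and put $s_{n+1}:=(s_n,\alpha)$, so that $s_n\in T_n\setminus T_{n-1}$. Define

$$g_0:=e_\alpha,\qquad g_n:=\tfrac1{\sqrt2}\big(e_{(s_n,\alpha)}-e_{(\alpha,s_n)}\big)\quad(n\ge1).$$

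For all $n\ge0$ and $x\in X$, we then have

$$\|g_n\|=1,\qquad E_ng_n=g_n,\qquad E_{n+1}g_n=0,\qquad\langle x*x,g_n\rangle=0. \tag{2.4}$$

## 3. The Solvability Threshold and Regularization

We begin by identifying balls on which $\Phi$ remains Brézis pseudomonotone.

**Lemma 3.1.** *Let $B\in\mathscr B(X)$, $f\in X$ and $\nu,R>0$, with $\omega(B)R\le\nu$. If $\{x_n\}\subset K_R$, $x_n\rightharpoonup x$ and $\liminf\Phi(x_n,x)\ge0$, then $x_n\to x$.*

*Proof.* Put $u_n:=x_n-x$, and suppose that $u_n\not\to0$. Along a subsequence, $\|u_n\|\to\rho>0$ and $B[u_n]\rightharpoonup b$. Then $\|b\|\le\omega(B)\rho^2$. Also $\|x\|^2+\rho^2\le R^2$, so that $\omega(B)\|x\|<\nu$. By (1.1),

$$-\Phi(x_n,x)=\langle\nu x+B[x]-f,u_n\rangle+\nu\|u_n\|^2-\langle B[u_n],x\rangle .$$

Along the subsequence, the right-hand side tends to

$$\nu\rho^2-\langle b,x\rangle\ge(\nu-\omega(B)\|x\|)\rho^2>0.$$

This contradicts the hypothesis. □

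**Theorem 3.1.** *Let $B\in\mathscr B(X)$, $f\in X$ and $\nu>0$ satisfy*

$$\omega(B)\|f\|\le\nu^2. \tag{3.1}$$

*Let $\Psi:X\times X\to\mathbb R$ be such that*

*(i) $\Psi$ is Ky Fan hemicontinuous;*

*(ii) for each $x\in X$, the function $\Psi(x,\cdot)$ is convex, $\Psi(x,x)=0$ and $\Psi(x,0)\le0$.*

*Then $(\mathrm{EP})_\varepsilon$ has a solution for every $\varepsilon\ge0$. If $\varepsilon_k\to0^+$ and $x_k$ solves $(\mathrm{EP})_{\varepsilon_k}$, then a subsequence of $\{x_k\}$ converges in norm to a solution of (1.2).*

*Proof.* By (3.1), there is $R>0$ with $\|f\|\le\nu R$ and $\omega(B)R\le\nu$. Put $\Theta:=\Phi+\varepsilon\Psi$. From (1.1) and (ii),

$$\Theta(x,0)\le\nu\|x\|(R-\|x\|),\quad\text{for all }x\in X. \tag{3.2}$$

In particular, every solution of $(\mathrm{EP})_\varepsilon$ lies in $K_R$.

Suppose that $x_n\rightharpoonup x$ in $K_R$ and $\liminf\Theta(x_n,x)\ge0$. Since $\limsup\Psi(x_n,x)\le0$, we have $\liminf\Phi(x_n,x)\ge0$, and Lemma 3.1 gives $x_n\to x$. As $\Theta(\cdot,y)$ is norm upper semicontinuous, $\Theta$ is Brézis pseudomonotone on $K_R$. By Theorem 2.1, there is $x\in K_R$ with $\Theta(x,\cdot)\ge0$ on $K_R$.

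Set $z:=x$ if $\|x\|<R$, and $z:=0$ otherwise. In both cases $\|z\|<R$ and, in view of (3.2), $\Theta(x,z)\le0$. For $y\in X$ and small $s>0$, convexity yields

$$0\le\Theta(x,(1-s)z+sy)\le s\,\Theta(x,y).$$

Thus $x$ solves $(\mathrm{EP})_\varepsilon$.

Finally, the solutions $x_k$ lie in $K_R$, so we may assume that $x_k\rightharpoonup\bar x$. For each $y$, the sequence $\Psi(x_k,y)$ is bounded above by (i). Hence (1.3) gives $\liminf\Phi(x_k,y)\ge0$. Taking $y=\bar x$ and applying Lemma 3.1, we obtain $x_k\to\bar x$. By continuity, $\Phi(\bar x,y)\ge0$ for all $y\in X$. □

We turn to the examples. They depend on the next estimate, which says that when the linear term is small, $\lambda x+D[x]$ cannot have a component along $g_n$ without having a comparable component on deeper trees.

**Lemma 3.2.** *Let $\eta>0$, $x\in X$ and $\lambda\in\mathbb R$ satisfy $|\lambda|\le\eta\|x\|/4$, and put $y:=\lambda x+\eta D[x]$. Then*

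$$|\langle y,g_n\rangle|\le32\,\|E_{n+1}y\|,\quad\text{for all }n\ge0. \tag{3.3}$$

*Proof.* After dividing $y$ and $\lambda$ by $\eta$, we may assume that $\eta=1$. Put $r:=\|x\|$ and $\tau_j:=\|E_jx\|$. The sequence $\{\tau_j\}$ is nonincreasing, starts at $r$, and tends to $0$. Since $y-x*x=\lambda x-L_x^*x$, estimate (2.3) gives

$$\|E_j(y-x*x)\|\le\tfrac54\,r\tau_j,\quad\text{for all }j\ge0. \tag{3.4}$$

We claim that

$$r\tau_n\le25\,\|E_{n+1}y\|. \tag{3.5}$$

We may suppose that $\tau_n>0$. Put $a:=\tau_n/3\le r/3$, and let $j\ge n$ be the last index with $\tau_j>a$. By (2.2),

$$\|E_{j+1}(x*x)\|\ge\sqrt{r^4-(r^2-a^2)^2}=a\sqrt{2r^2-a^2}\ge\tfrac{\sqrt{17}}3\,ra .$$

Since $\tau_{j+1}\le a$, it follows from (3.4) that

$$\|E_{n+1}y\|\ge\|E_{j+1}y\|\ge\Big(\tfrac{\sqrt{17}}3-\tfrac54\Big)ra\ge\tfrac3{25}\,ra=\tfrac1{25}\,r\tau_n .$$

This proves (3.5). Using (2.4), (3.4) and (3.5), we conclude that

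$$|\langle y,g_n\rangle|=|\langle E_n(y-x*x),g_n\rangle|\le\tfrac54\,r\tau_n\le\tfrac{125}4\,\|E_{n+1}y\| .$$

This implies (3.3). □

The first consequence is that solvability for all loads is unstable under small perturbations of a compact quadratic term.

**Theorem 3.2.** *Let $B_0\in\mathscr B(X)$ be such that $B_0[\cdot]$ maps bounded sets into relatively compact sets. For $\nu,\eta>0$, put*

$$B:=B_0+\eta D,\qquad N(x):=\nu x+B[x],\qquad R:=\nu^2\Big(\frac4\eta+\frac{16\|B\|}{\eta^2}\Big).$$

*If $\delta>0$ and $\|f\|\ge R+2\delta$, then, for all sufficiently large $n$,*

$$\inf_{x\in X}\|N(x)-(f+\delta g_n)\|\ge\frac{\delta}{34}. \tag{3.6}$$

*Consequently, the loads of norm greater than $R$ that do not belong to the closure of $N(X)$ form an open dense subset of $X\setminus K_R$.*

*Proof.* Suppose that (3.6) fails for infinitely many $n$. For each such $n$, there are $x_n,h_n\in X$ with

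$$N(x_n)=f+\delta g_n+h_n,\qquad\|h_n\|<\delta/34 .$$

By (2.1), the points $x_n$ form a bounded set. We have $\|N(x_n)\|>R$, whereas $\|N(x)\|\le R$ whenever $\|x\|\le4\nu/\eta$. Hence $\nu<\eta\|x_n\|/4$, and Lemma 3.2 applies to

$$y_n:=\nu x_n+\eta D[x_n]=\delta g_n+h_n+w_n,\qquad w_n:=f-B_0[x_n].$$

The vectors $w_n$ lie in a compact set, so $\|E_nw_n\|\to0$. By (2.4) and (3.3),

$$\frac{33}{34}\,\delta-\|E_nw_n\|\le\langle y_n,g_n\rangle\le32\,\|E_{n+1}y_n\|\le\frac{32}{34}\,\delta+32\,\|E_nw_n\| .$$

This is impossible for large $n$, which proves (3.6). The set in the last assertion is clearly open. It is dense because, for $\|f\|>R$, we may take $\delta$ arbitrarily small. □

To reach the threshold (3.1), we use the equation $\lambda v+\eta D[v]=\gamma g_0$ as a building block. For small $\gamma$, it excludes an interval of values of $\lambda$ whose length is of order $\sqrt\gamma$, while its solutions have squared norm of order at most $\gamma$. Many such blocks can therefore exclude a long interval and still have small total squared norm.

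**Lemma 3.3.** *Let $\eta,\gamma>0$, $\lambda\in\mathbb R$ and $v\in X$ satisfy*

$$\|\lambda v+\eta D[v]-\gamma g_0\|\le\gamma/34.$$

*Then $\|v\|^2\le8\gamma/\eta$ and $\lambda^2\ge\eta\gamma/72$.*

*Proof.* Put $y:=\lambda v+\eta D[v]$. Then $\langle y,g_0\rangle\ge33\gamma/34$ and $\|E_1y\|\le\gamma/34$. Thus (3.3) fails for $n=0$, and Lemma 3.2 forces $\eta\|v\|<4|\lambda|$. By (2.1),

$$\eta\|v\|^2\le4|\lambda|\|v\|\le4\|y\|\le8\gamma .$$

Furthermore,

$$\frac\gamma2\le\|y\|\le|\lambda|\|v\|+2\eta\|v\|^2\le\frac{36\lambda^2}{\eta}.$$

These are the two required estimates. □

We can now prove the main result.

**Theorem 3.3.** *For every $\nu_0\in(0,1)$, there exist $B\in\mathscr B(X)$, $f\in X$ and $\delta>0$ such that $\|B\|=\|f\|=1$ and*

$$\|\nu x+B[x]-f\|\ge\delta,\quad\text{for all }x\in X\text{ and all }\nu\in[0,\nu_0]. \tag{3.7}$$

*In contrast, if $B\in\mathscr B(X)$ and $f\in X$ have norm one, then (1.2) has a solution for every $\nu\ge1$.*

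*Proof.* The last assertion follows from Theorem 3.1 with $\Psi=0$, since $\omega(B)\le\|B\|$. We prove (3.7) in three steps.

*Step 1: Construction.* Choose $\eta\in(0,1)$ with $\nu_0(1+2\eta)\le1-\eta$. Let $m$ be a positive integer and put $\gamma:=m^{-3/2}$. We take $m$ so large that

$$(m+1)\gamma^2\le\eta,\qquad \gamma+\frac{8m\gamma}{\eta}\le\eta,\qquad\frac8{m^2}<\frac{\eta\gamma}{72}. \tag{3.8}$$

We work in the Hilbert space $Y:=\mathbb R\times X^{m+1}$, which is linearly isometric to $X$. Put $a_k:=(k/m)^2$ for $0\le k\le m$. For $x=(t,v_0,\dots,v_m)$ and $x'=(t',v_0',\dots,v_m')$, define

$$C(x,x'):=\Big(\sum_{k=0}^m a_k\langle v_k,v_k'\rangle,\ \big(-a_kt'v_k+\eta D(v_k,v_k')\big)_{k=0}^m\Big),$$

and let $p:=(1,\gamma g_0,\dots,\gamma g_0)$. The coupling between $t$ and $v_k$ is a vector version of the pump gate used in [16].

In $\langle C(x,x'),x'\rangle$, the terms containing $a_k$ cancel and those containing $D$ vanish. Hence $C\in\mathscr B(Y)$. Write $v=(v_k)_k$ and $v'=(v_k')_k$. The part of $C(x,x')$ containing the $a_k$ has squared norm at most

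$$\|v\|^2\|v'\|^2+|t'|^2\|v\|^2\le\|x\|^2\|x'\|^2,$$

and the remaining part has norm at most $2\eta\|x\|\|x'\|$. Together with the first inequality in (3.8), this gives

$$0<\|C\|\le1+2\eta,\qquad 1\le\|p\|\le1+2\eta. \tag{3.9}$$

*Step 2: The residual.* We claim that

$$\|\sigma x+C[x]-p\|>\gamma/34,\quad\text{for all }x\in Y\text{ and all }\sigma\in[0,1-\eta]. \tag{3.10}$$

Suppose that this fails for some $\sigma$ and $x=(t,v_0,\dots,v_m)$. Taking components, we find

$$\Big|\sigma t+\sum_{k=0}^m a_k\|v_k\|^2-1\Big|\le\frac{\gamma}{34}, \tag{3.11}$$

$$\|(\sigma-a_kt)v_k+\eta D[v_k]-\gamma g_0\|\le\frac\gamma{34},\quad 0\le k\le m .$$

By Lemma 3.3,

$$\|v_k\|^2\le\frac{8\gamma}\eta\quad\text{and}\quad(\sigma-a_kt)^2\ge\frac{\eta\gamma}{72},\qquad0\le k\le m. \tag{3.12}$$

Since $\sum_k a_k\le m$, relations (3.8), (3.11) and (3.12) imply $|\sigma t-1|\le\eta$. In particular, $\sigma>0$, $t>0$ and $\sigma t\le2$. Moreover, $\sigma^2\le1-\eta\le\sigma t$, so that

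$$\theta:=\sqrt{\sigma/t}\in(0,1].$$

Take $k:=\lfloor m\theta\rfloor\in\{0,\dots,m\}$. Then

$$0\le\sigma-a_kt=t\Big(\theta-\frac km\Big)\Big(\theta+\frac km\Big)\le\frac{2t\theta}m=\frac{2\sqrt{\sigma t}}m .$$

Hence $(\sigma-a_kt)^2\le8/m^2<\eta\gamma/72$, which contradicts (3.12). This proves (3.10).

*Step 3: Normalization.* Put $B:=C/\|C\|$, $f:=p/\|p\|$ and $\kappa:=\sqrt{\|p\|/\|C\|}$. Let $\nu\in[0,\nu_0]$ and $\sigma:=\nu\sqrt{\|C\|\|p\|}$. By (3.9) and the choice of $\eta$, we have $\sigma\le1-\eta$. For every $x\in Y$,

$$\nu x+B[x]-f=\frac{\sigma\kappa x+C[\kappa x]-p}{\|p\|}.$$

Therefore (3.10) gives (3.7) with $\delta:=\gamma/(34\|p\|)$. □

**Remark 3.1.** (a) A single bilinear map exhibits the exact threshold. Let $\nu_j\uparrow1$, let $B_j$ and $f_j$ be given by Theorem 3.3 for $\nu_0=\nu_j$, and let $B$ be the orthogonal sum of the $B_j$. Then $\|B\|=1$, so the range of $I+B[\cdot]$ contains the closed unit ball. By scaling, the load $\nu_j^{-2}f_j$ in the $j$-th summand lies outside the closure of this range. Hence that closure contains no larger ball centered at the origin.

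(b) Taking $B_0=0$ and $\eta=1/2$ in Theorem 3.2, we obtain $\|B\|\le1$ and a range that is nowhere dense outside the ball of radius $72\nu^2$. For this stronger property, no choice of $B$ with $\|B\|\le1$ allows a constant below $\sqrt2$ in place of $72$.

Indeed, let $q:=\sup_{x\in K_1}\|B[x]\|\le1$. If $q=0$, then $N:=\nu I+B[\cdot]$ is surjective. Otherwise,

$$\langle N'(x)h,h\rangle=\nu\|h\|^2-\langle B[h],x\rangle\ge(\nu-q\|x\|)\|h\|^2 .$$

By the Lax–Milgram and inverse function theorems, $N$ maps $\{\|x\|<\nu/q\}$ onto an open set. By (2.1), the supremum of the norm on this open set is $\sqrt2\,\nu^2/q$. We have not determined the best constant between $\sqrt2$ and $72$.

Because the residuals in Theorems 3.2 and 3.3 are bounded away from zero, nonexistence passes to the regularized problems.

**Theorem 3.4.** *Let $B\in\mathscr B(X)$, $f\in X$ and $\nu>0$ satisfy*

$$\delta:=\inf_{x\in X}\|\nu x+B[x]-f\|>0.$$

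*Let $\Psi:X\times X\to\mathbb R$ be such that*

*(i) $\Psi$ is bounded above on bounded subsets of $X\times X$;*

*(ii) $\Psi(x,0)\le0$ whenever $\|x\|$ is sufficiently large.*

*Then there is $\varepsilon_0>0$ such that $(\mathrm{EP})_\varepsilon$ has no solution for $0\le\varepsilon<\varepsilon_0$.*

*Proof.* Choose $R\ge\|f\|/\nu$ such that $\Psi(x,0)\le0$ outside $K_R$. For $x\notin K_R$, we have $\Phi(x,0)+\varepsilon\Psi(x,0)<0$. Thus any solution $x$ of $(\mathrm{EP})_\varepsilon$ lies in $K_R$.

Let $M>0$ be an upper bound for $\Psi$ on $K_R\times K_{R+1}$. Put $w:=\nu x+B[x]-f$, and take $y=x-w/\|w\|$ in (1.3). We obtain $\delta\le\|w\|\le\varepsilon M$. The conclusion follows with $\varepsilon_0:=\delta/M$. □

**Remark 3.2.** Let $B$, $f$ and $\nu$ be as in Theorem 3.4, and take $\Psi(x,y)=\|y\|^2-\|x\|^2$. All hypotheses of [6, Theorems 3.4 and 3.5] other than the Brézis pseudomonotonicity of $\Phi$ are then satisfied. In particular, the coercivity condition used there holds with $\mu=\|\cdot\|$, $\tilde r=\|f\|/\nu$ and $z=0$. Nevertheless, neither (1.2) nor its regularizations with small parameter have a solution. By Theorem 3.3, this can happen with $\|B\|\|f\|/\nu^2$ arbitrarily close to $1$.

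**Corollary 3.1.** *There is a continuous polynomial map $F:X\to X$ of degree two such that $F(K_1)\subset K_1$ and*

$$\inf_{x\in K_1}\|F(x)-x\|>0.$$

*No affine map has these two properties.*

*Proof.* Take $B$, $f$ and $\delta$ from Theorem 3.3 with $\nu_0=1/2$. Put $G(x):=\frac12x+B[x]-f$ and $M:=\sup_{K_4}\|G\|$. Choose $h\in(0,1]$ with $hM^2\le8$. For $x\in K_4$,

$$\|x-hG(x)\|^2\le(1-h)\|x\|^2+2h\|x\|+h^2M^2\le16(1-h)+8h+8h=16 .$$

Hence $F(x):=x-\frac h4G(4x)$ maps $K_1$ into itself, and $\|F(x)-x\|\ge h\delta/4$.

If $F$ is an affine self-map of $K_1$, the averages $z_n:=\frac1n\sum_{j=0}^{n-1}F^j(0)$ satisfy $\|F(z_n)-z_n\|\le1/n$. □

**Example 3.1.** Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded domain. Let $X$ be the closure in $H_0^1(\Omega)^d$ of the smooth, compactly supported, divergence free fields, with inner product $\int_\Omega\nabla u:\nabla v$. Define $B_0$ by

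$$\langle B_0(u,v),w\rangle:=\int_\Omega\big((u\cdot\nabla)v\big)\cdot w .$$

Then $B_0\in\mathscr B(X)$, and $\nu u+B_0[u]=f$ is the weak form of the stationary Navier–Stokes system with no-slip boundary condition. It is solvable for all $\nu>0$ and all $f$; see [17, Chapter II].

We have $\langle B_0[u],w\rangle=-\int_\Omega(u\otimes u):\nabla w$, and $X$ embeds compactly into $L^4(\Omega)^d$. Thus $B_0[\cdot]$ maps bounded sets into relatively compact sets, and Theorem 3.2 applies. For every $\eta>0$, however small, the equation

$$\nu u+B_0[u]+\eta D[u]=f$$

obeys the same energy identity as the original system, but has no solution for an open dense set of loads outside a ball. By Theorem 3.4, for each of these loads, the regularization with $\Psi(u,v)=\|v\|^2-\|u\|^2$ is also unsolvable for small $\varepsilon$. The perturbation here is an abstract bilinear map, small in the norm of $\mathscr B(X)$; we make no such claim for perturbations by differential operators.

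We close by comparing our results with the earlier work mentioned in the introduction.

**Remark 3.3.** For problem (1.2), Theorem 3.1 covers both the weakly continuous case of [6, Example 3.1] and existence in the small data case of [7]. Theorem 3.3 shows that its constant is optimal over $\mathscr B(X)$. It does not assert that every individual pair $(B,f)$ violating (3.1) is unsolvable.

Theorems 3.2 and 3.3 also show that the compactness and weak continuity or closedness assumptions in [8, Theorem 3.1] cannot be replaced by polynomial structure. Even for a continuous homogeneous quadratic map $T$ with $\langle Tx,x\rangle=0$, the range of $I+T$ need not be dense.

Finally, for the Hilbert ball, Corollary 3.1 replaces the Lipschitz and smooth Lipschitz maps of [10, 11, 12, 13] by a polynomial of the least possible degree. We know of no earlier polynomial example without approximate fixed points.
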